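# On the optimal rate of convergence of sweep methods in stochastic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic control problems with linear dynamics, bounded random coefficients, smooth convex state costs, a positive definite quadratic control cost and convex control constraints. A sweep is one evaluation of the costs, with all their derivatives, along a process; no other computation is counted. We determine the best worst-case error that a deterministic method can reach in $k$ sweeps. It is $\exp(-e^{\Theta(k)})$ for additive noise, $\exp(-\Theta(k^2))$ if the volatility depends on the state, and $\exp(-\Theta(k))$ if it depends on the control. In the last case the linear rate of the Sakawa-Shindo algorithm is thus optimal, up to the constant in the exponent, among methods of every order. In the first two cases the rate is attained by relaxing that algorithm with a factor that increases in time and then taking Newton steps. The lower bounds hold for scalar unconstrained problems with a random terminal cost.

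## 1. Introduction

This paper asks how fast an iterative method based on the maximum principle can solve a convex stochastic control problem. Our starting point is the algorithm of Sakawa and Shindo [17], carried over to diffusions by Mazliak [12]. Bonnans, Gianatti and Silva [3] proved that it converges linearly for convex problems with linear dynamics and a positive definite quadratic control cost. In deterministic control one can do much better, since Newton's method converges quadratically near a nondegenerate solution (see e.g. [7]). We show that in stochastic control the possible gain is decided by the form of the volatility.

We first describe the problem and the algorithm. Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$, with augmented natural filtration $(\mathcal F_t)$. The state $y\in\mathbb R^n$ solves
$$dy=(Ay+Bu+b)\,dt+\sum_{i=1}^m(A_iy+B_iu+b_i)\,dW^i,\qquad y(0)=y_0. \tag{1.1}$$
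Let $U\subset\mathbb R^r$ be closed and convex, and let $\mathcal U$ be the set of square integrable progressive processes with values in $U$. We minimize over $\mathcal U$ the cost
$$J(u)=\mathbb E\Big[\int_0^T\big(\ell(y,t)+\tfrac12u^\top Nu\big)dt+g(y(T))\Big]. \tag{1.2}$$
The coefficients and costs may depend on $\omega$. We write $y^u$ for the state associated with $u$, and $(p^u,q^u)$ for the solution of the adjoint equation
$$dp=-\Big(A^\top p+\sum_iA_i^\top q_i+\nabla\ell(y^u,t)\Big)dt+\sum_iq_i\,dW^i,\qquad p(T)=\nabla g(y^u(T)). \tag{1.3}$$
For $\varepsilon>0$, the Sakawa-Shindo step minimizes the augmented Hamiltonian at each $(t,\omega)$:
$$S(u)=\operatorname*{argmin}_{v\in U}\Big\{\tfrac12v^\top Nv+\Big(B^\top p^u+\sum_iB_i^\top q_i^u\Big)\cdot v+\frac{|v-u|^2}{2\varepsilon}\Big\}. \tag{1.4}$$
The Newton step $\mathcal N(u)$ is the minimizer over $\mathcal U$ of (1.2) when $\ell$ and $g$ are replaced by their second order Taylor polynomials along $y^u$.

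**Algorithm.** Let $\varepsilon>0$, $\beta\ge0$ and integers $k,j\ge0$ be given.

1. Set $u^0=0$.
2. For $0\le i<k$, set $u^{i+1}(t)=u^i(t)+e^{-2\beta(T-t)}\big(S(u^i)(t)-u^i(t)\big)$.
3. Set $u^{k,0}=u^k$ and $u^{k,i+1}=\mathcal N(u^{k,i})$ for $0\le i<j$. Return $u^{k,j}$.

The method of [3] corresponds to $\beta=j=0$. Each step uses $\ell$ and $g$ only through their derivatives along one process, and we call such an evaluation a *sweep*. Gradient, Newton and quasi-Newton methods work by sweeps. So do the methods of successive approximations [5, 10, 11, 18] and differential dynamic programming [9], whose variants are used in particular for control dependent noise [19].

Under the assumptions of Section 2, we find the following optimal worst-case rates among all deterministic sweep methods (Corollaries 5.3 and 6.5).

| Volatility | Error after $k$ sweeps | Sweeps for accuracy $\epsilon$ |
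|---|---|---|
| (a) additive | $\exp(-e^{\Theta(k)})$ | $\Theta(\log\log(1/\epsilon))$ |
| (b) depends on the state | $\exp(-\Theta(k^2))$ | $\Theta(\sqrt{\log(1/\epsilon)})$ |
| (c) depends on the control | $\exp(-\Theta(k))$ | $\Theta(\log(1/\epsilon))$ |

The upper bounds hold in every dimension and with constraints. The lower bounds hold for scalar unconstrained problems with a random terminal cost, and for each method a single problem works for all $k$.

In case (c), therefore, no deterministic sweep method converges superlinearly on all problems. This remains true for arbitrarily small smooth perturbations of one linear-quadratic problem (Theorem 6.4). In case (b) superlinear convergence is possible, but quadratic convergence is not. For methods that treat decoupled scenarios separately, as Newton's method does, the obstruction in case (b) appears even with deterministic data (Proposition 6.2).

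Let us compare with earlier work. The upper bound in case (c) is [3, Theorem 5.4]. The closest result on faster rates is due to Gobet and Grangereau [8]. They prove quadratic convergence of a damped Newton method, in a space of bounded processes, for unconstrained problems whose state solves an ordinary differential equation with random coefficients. Our upper bound in case (a) is a variant of their result. To our knowledge the upper bound in case (b) and the stochastic lower bounds are new. Policy iteration can converge superlinearly [13] and has been extended to random coefficients [14]. It uses the data on the whole state space at every step, so it is not a sweep method.

Newton's method cannot be started from an $L^2$ estimate, because squaring an error loses integrability. We prove instead that step 2 converges pathwise, relative to a random weight with lognormal moments. The increasing relaxation factor is essential to this proof: late controls adapt quickly while early ones move slowly. Relaxation by a scalar factor is classical [5], and is also used in [10]. The idea of passing from short to long horizons through a Lipschitz decoupling field comes from Delarue [6] and from the nested Picard scheme of Chassagneux, Crisan and Delarue [4].

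The lower bounds use the resisting oracle principle of Nemirovsky and Yudin [15]. The $\log\log$ bound is known in finite dimension [1, 15]. The new difficulty is that one sweep probes a continuum of scenarios, which the optimal control couples through conditional expectations. An adversary can therefore avoid the probes only in most scenarios. In case (c) we also use the fact that optimal hedging amplifies a small change of the cost on a rare event, where a further change can then be hidden.

Section 2 contains the assumptions and the definition of a sweep method. Section 3 gives pathwise stability estimates. Section 4 proves the convergence of step 2, and Section 5 derives the upper bounds. The lower bounds are proved in Section 6.

## 2. Main assumptions

We denote by $|\cdot|$ the Euclidean or operator norm, by $\|\cdot\|$ the norm of $L^2([0,T]\times\Omega)$, and by $\mathbb E_t$ the conditional expectation given $\mathcal F_t$. Inequalities between processes hold $dt\otimes d\mathbb P$-a.e. Fix $L\ge1$ and an integer $d\ge3$.

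**(H1)** The processes $A,B,b,A_i,B_i,b_i,N$ are progressive and bounded by $L$. The matrix $N$ is symmetric and $N\ge L^{-1}I$. Moreover $|y_0|\le L$ and $0\in U$.

**(H2)** The cost $\ell$ is progressive and $g$ is $\mathcal F_T$-measurable. For almost all $(t,\omega)$, each of the functions $f=\ell(\cdot,t,\omega)$ and $f=g(\cdot,\omega)$ is convex and $C^d$, with
$$|f(0)|+|\nabla f(0)|\le L,\qquad |D^if|\le L\quad(2\le i\le d).$$

**(H3)** We distinguish three classes of problems:

- (a) $A_i=B_i=0$ for all $i$;
- (b) $B_i=0$ for all $i$;
- (c) no restriction.

In Sections 3–5, the positive constants $c,C$ may change from line to line. They depend only on $n,r,m,T,L$, and on $\varepsilon,\beta$ once these are fixed.

**Remark 2.1.** These problems belong to the class of [3, Section 5]. The cost $J$ is continuous and strongly convex, so it has a unique minimizer $\bar u$, with state $\bar y$. The maximum principle is necessary and sufficient for optimality. We use this fact, and the standard $L^2$ estimates for linear forward and backward equations, as in [20].

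**Definition 2.2.** A *sweep method* knows the dynamics, $N$, $U$ and the constants above. At its $k$-th sweep it chooses a continuous adapted process $x^k$. For every $(t,\omega)$ it receives the germ of $\ell(\cdot,t,\omega)$ at $x^k(t,\omega)$ and the germ of $g(\cdot,\omega)$ at $x^k(T,\omega)$. It then outputs a control $\hat u^k\in\mathcal U$. All its choices are arbitrary deterministic functions of the information already received.

A germ determines all existing derivatives at the point. The method may solve backward equations and auxiliary control problems exactly, at no charge. It may also use $W$ to spread its evaluation points over the scenarios.

## 3. Well-posedness and pathwise stability

The algorithm is well defined. Indeed, (1.4) is a uniformly Lipschitz function of $(u,p^u,q^u)$ that vanishes at the origin, and $\mathcal N(u)$ minimizes a continuous strongly convex functional over $\mathcal U$. If $U=\mathbb R^r$ and $B_i=0$, the Newton step is given by a backward Riccati equation and a linear backward equation [2, 16]. With constraints it is a constrained linear-quadratic problem, as in sequential quadratic programming.

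From here to Theorem 5.2 we assume $B_i=0$. Let $\Phi(t,s)$ be the transition matrix of $dy=Ay\,dt+\sum_iA_iy\,dW^i$. Then
$$y^u(t)-y^{u'}(t)=\int_0^t\Phi(t,s)B(s)(u-u')(s)\,ds, \tag{3.1}$$
$$p^u(t)=\mathbb E_t\Big[\Phi(T,t)^\top\nabla g(y^u(T))+\int_t^T\Phi(s,t)^\top\nabla\ell(y^u(s),s)\,ds\Big]. \tag{3.2}$$
Set
$$\alpha(p)=\operatorname*{argmin}_{v\in U}\{\tfrac12v^\top Nv+p\cdot Bv\},\qquad R(u)=u-\alpha(p^u).$$
The maximum principle reads $R(u)=0$. Adding the variational inequalities for $\alpha(p)$ and $\alpha(p')$ gives
$$(p-p')\cdot B(\alpha(p)-\alpha(p'))\le-L^{-1}|\alpha(p)-\alpha(p')|^2. \tag{3.3}$$
In particular $\alpha$ is $L^2$-Lipschitz.

We first construct the weight. Let $y^0$ be the state associated with $u=0$.

**Lemma 3.1.** *Let $\Lambda=1$ in case (b), and let $\Lambda\ge1$ be arbitrary in case (a). There is an adapted nondecreasing process $w$ with $w(0)=1$ such that, for $s\le t$ and $\gamma\ge1$,*
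$$|\Phi(t,s)|\le4\,\frac{w(t)}{w(s)},\qquad 1+|y^0(t)|\le C\Lambda w(t), \tag{3.4}$$
$$\mathbb E_t\big[(w(T)/w(t))^\gamma\big]\le M(\gamma):=\exp\big(C(\gamma+\gamma^2/\Lambda^2)\big). \tag{3.5}$$
*The constant $C$ does not depend on $\Lambda$.*

*Proof.* The vector $(y^0,\Lambda)\in\mathbb R^{n+1}$ solves a homogeneous linear equation. Its drift matrix is bounded by $2L$ and its diffusion matrices by $2L/\Lambda$. Let $\Psi(t,s)$ be its transition matrix, whose upper left block is $\Phi(t,s)$. With $\inf\emptyset=\infty$, define
$$\tau_0=0,\qquad\tau_{l+1}=\inf\{t\in[\tau_l,T]:|\Psi(t,\tau_l)-I|\ge\tfrac12\}.$$
Put $\nu(t)=\max\{l:\tau_l\le t\}$ and $w=2^\nu$. On $[\tau_l,\tau_{l+1}]$ both $\Psi(\cdot,\tau_l)$ and its inverse have norm at most $2$. Factoring at the times $\tau_l$ gives $|\Psi(t,s)|\le4w(t)/w(s)$, and (3.4) follows.

On $[\tau_l,\tau_{l+1}]$, each entry $Z$ of $\Psi(\cdot,\tau_l)-I$ has drift bounded by $C$ and diffusion coefficient bounded by $C/\Lambda$. Let $\mu>0$ and $\lambda=C(\mu+\mu^2/\Lambda^2)$, with $C$ large enough. By Itô's formula, $e^{-\lambda(t-\tau_l)}\sum_Z\cosh(\mu Z(t))$ is a supermartingale on this interval. If $\tau_{l+1}\le T$, some entry has modulus at least $1/(2n+2)$ at time $\tau_{l+1}$. Hence
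$$\mathbb E\big[e^{-\lambda(\tau_{l+1}-\tau_l)}\mathbf 1_{\{\tau_{l+1}\le T\}}\,\big|\,\mathcal F_{\tau_l}\big]\le\frac{(n+1)^2}{\cosh(\mu/(2n+2))}.$$
Take $\mu=C\gamma$ so that the right side is at most $2^{-\gamma-1}$. If $\nu(T)-\nu(t)\ge i+1$, then the $i$ intervals following $\tau_{\nu(t)+1}$ are completed by time $T$. Successive conditioning bounds the probability of this event, given $\mathcal F_t$, by $e^{\lambda T}2^{-(\gamma+1)i}$. Thus the left side of (3.5) is at most $1+2^{\gamma+1}e^{\lambda T}$. $\square$

The next two lemmas use only part of (H2): the costs are convex, their gradients are $L$-Lipschitz, and their gradients at $0$ are square integrable. They therefore apply also to the problem defining $\mathcal N(u)$.

**Lemma 3.2.** *Fix $t$. Let $(y,p)$ and $(y',p')$ be the states and adjoints on $[t,T]$ of admissible controls $v$ and $v'$, with initial states in $L^2(\mathcal F_t)$. Suppose that $v'=\alpha(p')$, and put $R=v-\alpha(p)$. Then*
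$$|p(t)-p'(t)|^2\le C\Big(|y(t)-y'(t)|^2+\mathbb E_t\int_t^T|R|^2ds\Big). \tag{3.6}$$

*Proof.* Denote differences by $\delta$, so that $\delta v=\delta\alpha+R$. Itô's formula and convexity give
$$0\le\mathbb E_t\Big[\delta p(T)\cdot\delta y(T)+\int_t^T\delta(\nabla\ell)\cdot\delta y\,ds\Big]=\delta p(t)\cdot\delta y(t)+\mathbb E_t\int_t^T\delta p\cdot B\delta v\,ds.$$
Let $Z$ be the quantity in parentheses in (3.6), and let $Q=\mathbb E_t\sup_{[t,T]}|\delta p|^2$. By (3.3) and the Cauchy-Schwarz inequality, $\mathbb E_t\int_t^T|\delta\alpha|^2ds\le C\sqrt{QZ}$. The linear forward and backward estimates then yield
$$Q\le C\Big(|\delta y(t)|^2+\mathbb E_t\int_t^T|\delta v|^2ds\Big)\le C\big(Z+\sqrt{QZ}\big).$$
Hence $Q\le CZ$. $\square$

**Lemma 3.3.** *If $|R(u)|\le aw^\gamma$ for constants $a\ge0$ and $\gamma\ge1$, then*
$$|u-\bar u|+|y^u-\bar y|\le CM(2\gamma)^{1/2}aw^\gamma .$$
*Almost surely, the bound on the states holds for all $t$.*

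*Proof.* Lemma 3.2 with $v'=\bar u$, together with (3.5), gives
$$|u-\bar u|\le|R(u)|+L^2|p^u-p^{\bar u}|\le C|y^u-\bar y|+CM(2\gamma)^{1/2}aw^\gamma.$$
Since $w$ is nondecreasing, (3.1) and (3.4) imply
$$\frac{|y^u(t)-\bar y(t)|}{w(t)^\gamma}\le4L\int_0^t\frac{|u-\bar u|}{w^\gamma}\,ds.$$
We conclude by applying Gronwall's lemma along each path. $\square$

## 4. Convergence

We now prove that step 2 converges along almost every path, at a deterministic linear rate.

**Theorem 4.1.** *Assume (H1), (H2), and (H3)(a) or (b). For every $\varepsilon>0$ there is $\beta_0$, depending only on $\varepsilon,n,r,m,T,L$, such that for $\beta\ge\beta_0$ and all $k$,*
$$|R(u^k)|+|u^k-\bar u|\le C\Lambda e^{-ck}w. \tag{4.1}$$
*Here $\Lambda$ and $w$ are as in Lemma 3.1, and $c,C$ do not depend on $\Lambda$.*

*Proof.* Write $S(u)=\Pi(u,p^u)$ and $\vartheta=\varepsilon/(L+\varepsilon)$. Strong convexity in (1.4) gives
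$$|\Pi(v,p)-\Pi(v',p')|\le(1-\vartheta)|v-v'|+L^2|p-p'|,\qquad\Pi(\alpha(p),p)=\alpha(p). \tag{4.2}$$
Put $\lambda(t)=e^{-2\beta(T-t)}$ and $\bar w(t)=e^{\beta(T-t)}w(t)$. For a family $x=(x(t))$ of random vectors, let $[x]$ be the least constant such that, for almost every $t$, we have $|x(t)|\le[x]\bar w(t)$ a.s.

Write $y^k,p^k,R^k$ for the state, adjoint and residual of $u^k$. By (3.1), (3.2), (4.2) and Lemma 3.1, induction shows that these processes and $u^k$ are bounded by constant multiples of $w$. In particular $[R^k]<\infty$ and $[R^0]\le C\Lambda$.

For each $t$, solve the control problem on $[t,T]$ from the initial state $y^k(t)$. Let $\theta^k(t)$ be the optimal adjoint at time $t$. Lemma 3.2 gives a constant $K$, independent of $\beta$, such that
$$|\theta^{k+1}(t)-\theta^k(t)|\le K|y^{k+1}(t)-y^k(t)|,\qquad|p^k(t)-\theta^k(t)|^2\le K^2\,\mathbb E_t\int_t^T|R^k|^2ds. \tag{4.3}$$
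We show that $z^k=u^k-\alpha(\theta^k)$ contracts.

By (4.3) and (3.5),
$$L^2[p^k-\theta^k]\le\eta[R^k],\qquad\eta:=L^2K\big(M(2)/(2\beta)\big)^{1/2}.$$
Note that $M(2)$ is bounded independently of $\Lambda$. Take $\beta$ so large that $\eta\le\vartheta/8$. Then $[R^k-z^k]\le\eta[R^k]$, so $[R^k]\le2[z^k]$ and $[z^k]\le2[R^k]$. From (4.2) we obtain
$$|S(u^k)-\alpha(\theta^k)|\le(1-\tfrac34\vartheta)[z^k]\bar w,\qquad|S(u^k)-u^k|\le2[z^k]\bar w. \tag{4.4}$$
The second inequality, (3.1) and (3.4) give
$$|y^{k+1}(t)-y^k(t)|\le8L[z^k]w(t)\int_0^te^{-\beta(T-s)}ds\le\frac{8L}{\beta}[z^k]\lambda(t)\bar w(t). \tag{4.5}$$
Now
$$z^{k+1}=(1-\lambda)z^k+\lambda\big(S(u^k)-\alpha(\theta^k)\big)+\alpha(\theta^k)-\alpha(\theta^{k+1}).$$
If also $8L^3K/\beta\le\vartheta/4$, then (4.3)–(4.5) imply $|z^{k+1}|\le(1-\vartheta\lambda/2)[z^k]\bar w$. Therefore
$$[z^{k+1}]\le\big(1-\tfrac12\vartheta e^{-2\beta T}\big)[z^k].$$
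This proves the bound on $R^k$. The bound on $u^k-\bar u$ follows from Lemma 3.3. $\square$

## 5. Rate of convergence

A Newton step squares both the residual and the weight.

**Lemma 5.1.** *If $|R(u)|\le aw^\gamma$ with $\gamma\ge1$, then*
$$|R(\mathcal N(u))|\le\exp\big(C(\gamma+\gamma^2/\Lambda^2)\big)\,a^2w^{2\gamma}.$$

*Proof.* Put $u^+=\mathcal N(u)$. The control $u$ has the same adjoint, hence the same residual, in the original problem and in its quadratic model. Lemma 3.3, applied to the model, gives
$$|y^{u^+}-y^u|\le CM(2\gamma)^{1/2}aw^\gamma.$$
We have $u^+=\alpha(\tilde p)$, where $\tilde p$ is the adjoint of $u^+$ in the model. At $y^{u^+}$, the gradients of the true and model costs differ by at most $\frac L2|y^{u^+}-y^u|^2$. By (3.2), (3.4) and (3.5),
$$|R(u^+)(t)|\le L^2|p^{u^+}(t)-\tilde p(t)|\le CM(2\gamma)a^2\,\frac{\mathbb E_t[w(T)^{2\gamma+1}]}{w(t)}\le CM(2\gamma)M(2\gamma+1)a^2w(t)^{2\gamma}.\quad\square$$

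**Theorem 5.2.** *Under the assumptions of Theorem 4.1, with $\beta\ge\beta_0$, we have for all $k,j\ge0$*
$$\|u^{k,j}-\bar u\|\le\begin{cases}\exp\big(-2^j(ck-C(1+j))\big)&\text{in case (a)},\\[2pt] \exp\big(-2^j(ck-C2^j)\big)&\text{in case (b)}.\end{cases}$$

*Proof.* By Theorem 4.1 and Lemma 5.1, $|R(u^{k,i})|\le a_iw^{2^i}$, where
$$a_0=C\Lambda e^{-ck},\qquad a_{i+1}=\exp\big(C(2^i+4^i/\Lambda^2)\big)a_i^2.$$
Thus $2^{-j}\log a_j\le\log a_0+C(j+2^j/\Lambda^2)$. Lemma 3.3 and (3.5) at $t=0$ give $\|u^{k,j}-\bar u\|\le CM(2^{j+1})a_j$. Consequently
$$2^{-j}\log\|u^{k,j}-\bar u\|\le-ck+\log\Lambda+C(1+j+2^j/\Lambda^2).$$
Take $\Lambda=1$ in case (b) and $\Lambda=2^{j/2}$ in case (a). $\square$

Define
$$\psi(k)=e^k\ \text{ in case (a)},\qquad\psi(k)=k^2\ \text{ in case (b)},\qquad\psi(k)=k\ \text{ in case (c)}.$$

**Corollary 5.3.** *For each of the three classes there is a sweep method such that, for every problem of the class satisfying (H1)–(H2) and every $k\ge1$,*
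$$\|\hat u^k-\bar u\|\le C\exp(-\psi(ck)).$$

*Proof.* In Theorem 5.2 we may assume $c\le C$. For large $k$, take the largest $j$ with $C(1+j)\le ck/2$ in case (a), and the largest $j$ with $C2^j\le ck/2$ in case (b). For the remaining $k$ take $j=0$. This gives the required rate in $k+j\le2k$ sweeps. To have an output after every sweep, run the algorithm for $k=1,2,4,\dots$ and output the last completed result, starting with $0$.

Case (c) is [3, Theorem 5.4]; we check that the constants are uniform. The state part $F$ of $J$ is convex, its gradient is $C$-Lipschitz, and $\|\bar u\|\le L\|\nabla F(0)\|\le C$. For $\varepsilon\le1/C$ the map $I-\varepsilon\nabla F$ is nonexpansive. The step $S$ is this map followed by a proximal map with Lipschitz constant $(1+\varepsilon/L)^{-1}$, and $S(\bar u)=\bar u$. $\square$

## 6. Optimality of the rates

In this section $n=r=m=1$, $T=2$, $L=6$, $U=\mathbb R$, $N=1$ and $\ell=0$. Only $g$ is unknown, and $C$ depends only on $d$.

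A *probing rule* produces $\mathcal F_T$-measurable real random variables $X_1,X_2,\dots$, where $X_{k+1}$ is a deterministic function of the germs of $g$ at $X_1,\dots,X_k$ in all scenarios. We construct costs $g_0,g_1,\dots$ such that
$$g_{k+1}-g_k\ \text{ vanishes near }X_1,\dots,X_k\text{ in every scenario}, \tag{6.1}$$
and we compute $X_{k+1}$ from $g_k$ before choosing $g_{k+1}$. Each scenario will be modified only finitely often. The rule, applied to the limit $g$, then produces exactly these probes.

Fix $\chi\in C_c^\infty((-1,1))$ with $\chi(x)=x$ on $[-\frac12,\frac12]$, and put $c_d=\max_{0\le i\le d}\sup|\chi^{(i)}|\ge1$. We fix one version of each conditional expectation that occurs.

### 6.1. Uncontrolled volatility

Consider
$$dy=\mathbf 1_{(1,2]}u\,dt+\iota\,\mathbf 1_{[0,1]}y\,dW,\qquad y(0)=2, \tag{6.2}$$
where $\iota=0$ in case (a) and $\iota=1$ in case (b). Let $g_0(x)=x^2/2$.

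Take the cost $g_0(x)-Vx$ with $V\in L^2(\mathcal F_T)$. On $[1,2]$ the optimality conditions are $u=-p$ and $p(t)=\mathbb E_t[y(T)-V]$. They give $p(t)=(y(t)-\mathbb E_tV)/(3-t)$. Integrating the state equation, we find
$$\bar y(T)=\tfrac12y(1)+\mathcal AV,\qquad\mathcal AV:=\int_1^2\frac{\mathbb E_tV}{(3-t)^2}\,dt. \tag{6.3}$$
The operator $\mathcal A$ is positive and commutes with indicators of events in $\mathcal F_1$. Its kernel has integral $1/2$, and $\mathbb E_t\mathbb E_s=\mathbb E_{t\wedge s}$. Hence
$$\mathbb E[\mathcal AV]=\tfrac12\mathbb EV,\qquad\mathcal A(\mathcal AV)\le\mathcal AV\quad\text{for }V\ge0. \tag{6.4}$$

**Theorem 6.1.** *For every probing rule for (6.2) there is a cost $g$ satisfying (H2) such that, for all $K\ge1$,*
$$\mathbb E|X_K-\bar y(T)|\ge\begin{cases}\exp(-e^{CK})&\text{if }\iota=0,\\ \exp(-CK^2)&\text{if }\iota=1.\end{cases}$$

*Proof.* Put $v=1/(4c_d)$ and $\varphi(\rho)=\min(\rho,\rho^{d-1})$.

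*Step 1: a construction with $K$ rounds.* Fix an integer $Q\ge2$, a number $\bar\rho>0$, and an event $F\in\mathcal F_1$ on which $y(1)\ge2\bar\rho$. Start from $\xi_0=y(1)/2$ and $\rho_0=\bar\rho\mathbf 1_F$. Given $\xi_k$ and $\rho_k$, set
$$I_k=(\xi_k-\rho_k,\xi_k+\rho_k),\qquad\nu_k=\#\{l\le k:X_l\in I_k\},\qquad V_k=v\varphi(\rho_k)\mathbf 1_{\{\nu_k=0\}}.$$
For a number $a_k\in\{1/Q,2/Q,\dots,1\}$ to be chosen, define
$$g_{k+1}(x)=g_k(x)-a_kV_k\rho_k\,\chi\Big(\frac{x-\xi_k}{\rho_k}\Big),\qquad\xi_{k+1}=\xi_k+a_k\mathcal AV_k,\qquad\rho_{k+1}=\frac{\mathcal AV_k}{2Q}.$$
The added term is understood to be zero where $\rho_k=0$. Property (6.1) holds by the definition of $V_k$.

By (6.4), $\mathcal A\rho_k\le\rho_k$ for all $k$. Hence
$$\mathcal AV_k\le v\rho_k,\qquad\rho_{k+1}\le\eta\rho_k,\qquad\eta:=v/(2Q).$$
Thus $\xi_{k+1}$ and $I_{k+1}$ lie within $\rho_k/2$ of $\xi_k$. Each added term is therefore supported where all the earlier ones are affine. At any point and for $2\le i\le d$, at most one of them has a nonzero $i$-th derivative, and this derivative is bounded by $c_dv=1/4$. They all vanish near $0$. So every $g_k$ satisfies (H2).

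Moreover $g_K'(\xi_K)=\xi_K-\sum_{k<K}a_kV_k$. By (6.3) and the sufficiency of the maximum principle, $\xi_K$ is the optimal terminal state for $g_K$. Therefore
$$\mathbb E\big[\mathbf 1_F|X_K-\xi_K|\big]\ge\zeta_K,\qquad\text{where }\zeta_k:=\mathbb E\big[\varphi(\rho_k)\mathbf 1_{\{\nu_k=0\}}\big]. \tag{6.5}$$

The variable $\rho_{k+1}$ does not depend on $a_k$. The $Q$ possible intervals $I_{k+1}$ are disjoint and contained in $I_k$. Using also (6.4), we get
$$\mathbb E\rho_{k+1}=\tfrac\eta2\zeta_k,\qquad\frac1Q\sum_{a_k}\nu_{k+1}\le\frac{\nu_k+1}{Q}\quad\text{a.s.} \tag{6.6}$$

*Step 2: the case $\iota=1$.* Take $Q=20$, $\bar\rho=\bar\rho_K:=4(4/\eta)^K$, and
$$F=F_K:=\{2\bar\rho_K\le y(1)<2\bar\rho_{K+1}\}.$$
Since $y(1)$ is lognormal, $\mathbb P(F_K)\ge e^{-CK^2}$. Put $\mu_k=\mathbb E\rho_k$ and $\mu_k'=\mathbb E[\rho_k\nu_k]$. By (6.6) we can choose $a_k$ so that
$$\mu_{k+1}'\le\eta(\mu_k'+\mu_k)/20.$$
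We claim that, for $k\le K$,
$$\mu_k'\le\mu_k/4,\qquad\mu_k\ge(\eta/4)^k\bar\rho\,\mathbb P(F). \tag{6.7}$$
This is clear for $k=0$. If it holds at $k$, then $\mu_k\ge4\mathbb P(F)$. Since $\varphi(\rho)\ge\rho-1$, we have
$$\zeta_k\ge\mu_k-\mu_k'-\mathbb P(F)\ge\mu_k/2.$$
Hence $\mu_{k+1}\ge\eta\mu_k/4$ and $\mu_{k+1}'\le\eta\mu_k/16$, which proves (6.7) at $k+1$. In particular $\zeta_K\ge2\mathbb P(F_K)$.

*Step 3: the case $\iota=0$.* Take $Q=2K$, $\bar\rho=1$ and $F=F_K$, where the $F_K\in\mathcal F_1$ are disjoint events of probability $2^{-K}$. For $k<K$, (6.6) shows that in almost every scenario at least half of the choices of $a_k$ give $\nu_{k+1}=0$. Since $\rho_{k+1}\le1$, Jensen's inequality shows that some choice satisfies
$$\zeta_{k+1}\ge\tfrac12\mathbb E\rho_{k+1}^{d-1}\ge\tfrac12(\eta\zeta_k/2)^{d-1}.$$
As $\zeta_0=2^{-K}$ and $\eta=v/(4K)$, we obtain $\log(1/\zeta_K)\le e^{CK}$.

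*Step 4: one cost for all $K$.* Run these constructions simultaneously on the disjoint events $F_K$, with the same probes, and stop the one on $F_K$ after $K$ rounds. Property (6.1) is preserved. The total slope $\sum_ka_kV_k$ is bounded by $y(1)\in L^2$. Since $\mathcal A$ commutes with each $\mathbf 1_{F_K}$, the optimal terminal state of the resulting cost equals, on $F_K$, the variable $\xi_K$ constructed there. The result follows from (6.5). $\square$

In Definition 2.2 a single sweep can reveal a deterministic cost completely, so Theorem 6.1 needs a random cost. The usual algorithms do not exploit this possibility. For (6.2) with deterministic $g$, the Sakawa-Shindo algorithm, Newton's method and their combinations with prescribed step sizes, started at $u=0$, satisfy the hypothesis of the next result.

**Proposition 6.2.** *Let $\iota=1$. Suppose that, for deterministic costs, $X_{k+1}(\omega)$ is a Borel function of $y(1,\omega)$ and of the derivatives of $g$ at $X_1(\omega),\dots,X_k(\omega)$. Then there is a deterministic $g$ satisfying (H2) such that $\mathbb E|X_K-\bar y(T)|\ge e^{-CK^2}$ for infinitely many $K$.*

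*Proof.* For deterministic $g$, the state $\bar y(T)$ is the solution $x$ of $x+g'(x)=y(1)$. Start from a smooth cost satisfying (H2) that equals $x^2/2$ outside a bounded set. For $K$ large, and with $v$ as above, put
$$\rho_k=2(v/8)^{k-K},\qquad\xi_0=2\rho_0,\qquad O_0=\{|y(1)-2\xi_0|\le1\}.$$
Then $\mathbb P(O_0)\ge e^{-CK^2}$. At round $k<K$, add to the cost the term $-a_kv\rho_k^2\chi((x-\xi_k)/\rho_k)$, with $a_k\in\{\frac12,1\}$, and set $\xi_{k+1}=\xi_k+a_kv\rho_k/2$. As before, (H2) is preserved, and the two possible intervals $I_{k+1}$ are disjoint subsets of the middle half of $I_k$.

Choose $a_k$ so that $O_{k+1}:=O_k\cap\{X_{k+1}\notin I_{k+1}\}$ has probability at least $\mathbb P(O_k)/2$. On $O_k$, the first $k+1$ probes are unaffected by round $k$ and the later rounds. On $O_K$ we have $|X_K-\xi_K|\ge2$, whereas $\bar y(T)=\xi_K+(y(1)-2\xi_0)/2$. Thus $|X_K-\bar y(T)|\ge1$ with probability at least $2^{-K}e^{-CK^2}$.

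Repeat the construction along an increasing sequence of values of $K$. Let it increase so fast that all later modifications lie to the right of $I_0$, and also to the right of $X_1,\dots,X_K$ on at least half of $O_K$. Each lower bound then loses at most a factor $2$. $\square$

### 6.2. Controlled volatility

Let $t_i=2-2^{1-i}$ for $i\ge0$, and let $t_i'$ be the midpoint of $[t_{i-1},t_i]$. For $i\ge1$ choose

- an event $H_i$ of probability $1/100$, determined by $W(t_i')-W(t_{i-1})$;
- an event $K_i$ of probability $1/4$, determined by $W(t_i)-W(t_i')$.

Define
$$E_0=\Omega,\qquad E_i'=E_{i-1}\cap H_i,\qquad E_i=E_i'\cap K_i,\qquad Z_i=E_i'\setminus K_i.$$
The events $Z_i$ are disjoint. We consider
$$dy=D(t)u\,dW,\qquad y(0)=0,\qquad D=\sum_{i\ge1}\mathbf 1_{E_{i-1}}\mathbf 1_{(t_{i-1},t_i']}. \tag{6.8}$$
The reference cost is $g_0(x)=\kappa x^2/2$, where $\kappa=1$ on $\bigcup_iZ_i$ and $\kappa=\bar\kappa:=248/49$ elsewhere. This value is chosen so that
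$$\frac1{100}\cdot\frac13+\frac{99}{100}\cdot\frac1{1+\bar\kappa}=\frac16. \tag{6.9}$$

The next lemma shows that the effect of a linear perturbation on $Z_i$ doubles at each later stage.

**Lemma 6.3.** *Let $O\subset Z_i$ be an event of $\mathcal F_T$, and let $Y_O$ be the optimal terminal state for the cost $g_0(x)-\mathbf 1_Ox$. Then, for every $j\ge1$,*
$$\Big|3\cdot2^{i-j}Y_O-\mathbf 1_{\{j\ge i\}}\,\mathbb P(O\mid\mathcal F_{t_i'})\Big|\le\frac1{16}\qquad\text{on }Z_j. \tag{6.10}$$

*Proof.* Put
$$f_l=2^{i-l}\,\mathbb P(O\mid\mathcal F_{t_l})\quad(0\le l<i),\qquad f_l'=2^{i-l}\,\mathbb P(O\mid\mathcal F_{t_l'})\quad(1\le l\le i),$$
and let these variables be zero for larger $l$. Then $f_l$ vanishes off $E_l$, $f_l'$ vanishes off $E_l'$, and $f_{l-1}=2\mathbb E_{t_{l-1}}f_l'$. Starting from $y_0=0$, define
$$y_l=\begin{cases}(6y_{l-1}-f_{l-1}+f_l')/3&\text{on }E_l',\\ (6y_{l-1}-f_{l-1})/(1+\bar\kappa)&\text{on }E_{l-1}\setminus H_l,\\ y_{l-1}&\text{off }E_{l-1}.\end{cases}$$
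By (6.9), $\mathbb E_{t_{l-1}}y_l=y_{l-1}$. The martingale representation theorem gives $y_l-y_{l-1}=\int_{t_{l-1}}^{t_l'}u\,dW$, for a process $u$ that vanishes where $D=0$. Since $|y_l|=O(2^l)$ and $\mathbb P(E_l)=400^{-l}$, the control $u$ is square integrable. Its terminal state is $Y=\lim y_l$.

We next identify its adjoint at the times $t_l$ and $t_l'$. Set
$$p(t_l)=5y_l-f_l\ \text{ on }E_l,\qquad p(t_l')=2y_l-f_l'\ \text{ on }E_l'.$$
Off these events, $Y$ and $\kappa$ are already known at the time $t$ in question, and we set $p(t)=\kappa Y-\mathbb P(O\mid\mathcal F_t)$. The definition of $y_l$ gives
$$p(t_l')-p(t_{l-1})=-(y_l-y_{l-1})\qquad\text{on }E_{l-1}. \tag{6.11}$$
On $E_l'$ we have
$$\mathbb E_{t_l'}p(t_l)=\big(\tfrac54+\tfrac34\big)y_l-\mathbb E_{t_l'}\big[f_l+\mathbf 1_{O\cap Z_l}\big]=2y_l-f_l'.$$
So $p$ is a martingale along these times. It converges in $L^2$ to $\kappa Y-\mathbf 1_O$, and is therefore the adjoint of $u$. By (6.11), $u=-Dq$, which is the optimality condition. Hence $Y=Y_O$.

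On $Z_j$ the recursion yields
$$3\cdot2^{i-j}Y_O=\sum_{l=1}^{\min(i,j)}2^{i-l}(f_l'-f_{l-1}).$$
The term $f_i'$ occurs exactly when $j\ge i$. We have $f_l'\le50^{-(i-l)}$ and $f_{l-1}\le50^{-(i-l+1)}$. The moduli of the other terms therefore sum to at most
$$\sum_{l\ge1}25^{-l}+\frac1{50}\sum_{l\ge0}25^{-l}=\frac1{16}.\qquad\square$$

**Theorem 6.4.** *Let $0<\delta\le1/2$. For every probing rule for (6.8) there is a cost $g$ satisfying (H2), with $|(g-g_0)^{(i)}|\le\delta$ for $0\le i\le d$, such that*
$$\mathbb E|X_k-\bar y(T)|\ge\delta^{Ck}\qquad\text{for all }k\ge1.$$

*Proof.* Put $v=\delta/c_d$, and let $\Gamma=2^h$ be the least power of two exceeding $512/v$. For $k\ge0$ write
$$Z^k=Z_{1+kh},\qquad E^k=E_{1+kh}',\qquad\mathcal G_k=\mathcal F_{t_{1+kh}'}.$$
For $O\subset Z^k$, Lemma 6.3 gives
$$|Y_O|\le\tfrac12\Gamma^{j-k}\quad\text{on }Z^j,\quad j\ge0, \tag{6.12}$$
$$Y_O\ge\tfrac1{16}\Gamma^{j-k}\quad\text{on }Z^j\cap\{\mathbb P(O\mid\mathcal G_k)\ge\tfrac14\},\quad j\ge k. \tag{6.13}$$

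*Step 1: the cost.* Start from $\xi_0=0$. For numbers $a_k\in\{1/16,2/16,\dots,1\}$ to be chosen, define
$$O_k=Z^k\cap\{|X_l-\xi_k|>1\text{ for all }1\le l\le k\},$$
$$g_{k+1}(x)=g_k(x)-a_kv\mathbf 1_{O_k}\chi(x-\xi_k),\qquad\xi_{k+1}=\xi_k+a_kvY_{O_k}.$$
Property (6.1) holds. The events $O_k$ are disjoint, so $g=\lim g_k$ satisfies (H2) and the stated bounds.

Let $V=\sum_ka_kv\mathbf 1_{O_k}$. The optimal terminal state for $g_0(x)-Vx$ depends linearly and continuously on $V\in L^2$, so it equals $\xi=\lim\xi_k$. By (6.12), $|\xi-\xi_k|\le v\le1/2$ on $Z^k$. Consequently $g'(\xi)=\kappa\xi-V$, and $\xi$ is also the optimal terminal state for $g$. Moreover $|X_k-\xi|\ge1/2$ on $O_k$, so
$$\mathbb E|X_k-\bar y(T)|\ge\tfrac12\mathbb P(O_k). \tag{6.14}$$

*Step 2: the choice of $a_k$.* Define
$$G_k=\bigcap_{l=0}^k\{\mathbb P(O_l\mid\mathcal G_l)\ge\tfrac14\}\in\mathcal G_k,\qquad\pi_k=\mathbb P(G_k\mid E^k).$$
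Then $\pi_0=1$. By independence of the Brownian increments,
$$\mathbb P(G_k\mid Z^j)=\mathbb P(G_k\mid E^j)=\pi_k\qquad\text{for }j\ge k.$$
To account for the probes that could obstruct the present or a later round, put $\sigma_0=0$ and
$$\sigma_k=\sum_{j\ge k}2^{k-j}\sum_{l=1}^k\mathbb P\big(G_{k-1}\cap\{|X_l-\xi_k|\le\Gamma^{j-k}\}\,\big|\,Z^j\big).$$

Let $j\ge k+1$. On $G_k\cap Z^j$, (6.13) shows that the sixteen possible values of $\xi_{k+1}$ are separated by at least
$$v\Gamma^{j-k}/256>2\Gamma^{j-k-1}.$$
So for each $l\le k+1$, at most one of them satisfies $|X_l-\xi_{k+1}|\le\Gamma^{j-k-1}$. If one does, (6.12) gives $|X_l-\xi_k|\le\Gamma^{j-k}$.

Neither $G_k$ nor $X_{k+1}$ depends on $a_k$. Average $\sigma_{k+1}$ over $a_k$, treating $l\le k$ and $l=k+1$ separately. This shows that we can choose $a_k$ with
$$\sigma_{k+1}\le(2\sigma_k+2\pi_k)/16. \tag{6.15}$$

*Step 3: conclusion.* On $(G_k\cap E^{k+1})\setminus G_{k+1}$ we have
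$$\mathbb P(Z^{k+1}\setminus O_{k+1}\mid\mathcal G_{k+1})\ge\tfrac34-\tfrac14=\tfrac12.$$
Therefore
$$\tfrac12(\pi_k-\pi_{k+1})\mathbb P(E^{k+1})\le\mathbb P\big(G_k\cap(Z^{k+1}\setminus O_{k+1})\big)\le\sigma_{k+1}\mathbb P(Z^{k+1}),$$
and so $\pi_{k+1}\ge\pi_k-2\sigma_{k+1}$. If $\sigma_k\le\pi_k$, then (6.15) gives $\sigma_{k+1}\le\pi_k/4$, whence $\pi_{k+1}\ge\pi_k/2\ge\sigma_{k+1}$. By induction $\pi_k\ge2^{-k}$. Finally,
$$\mathbb P(O_k)\ge\tfrac14\pi_k\mathbb P(E^k)\ge2^{-k}400^{-kh-1}.$$
Since $2^h\le1024c_d/\delta$ and $\delta\le1/2$, the result follows from (6.14). $\square$

We can now show that all three rates of Corollary 5.3 are optimal.

**Corollary 6.5.** *Let $n=r=m=1$, $T=2$ and $L=6$. For each class in (H3) and every sweep method, there is an unconstrained problem of that class, satisfying (H1)–(H2), such that*
$$\|\hat u^k-\bar u\|\ge\exp(-\psi(Ck))\qquad\text{for all }k\ge1.$$

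*Proof.* A sweep method defines the probing rule $X_{2k-1}=x^k(T)$, $X_{2k}=y^{\hat u^k}(T)$. For both (6.2) and (6.8) we have $\mathbb E|y^u(T)-\bar y(T)|\le\|u-\bar u\|$. Apply Theorems 6.1 and 6.4 at the index $2k$. $\square$

**Remark 6.6.** (i) For the costs of Theorem 6.4, consider the iteration that keeps $g_0$ and linearizes $g-g_0$ at the current terminal state. The reference functional is $1$-strongly convex and the perturbation has a $\delta$-Lipschitz gradient, so this iteration contracts by the factor $\delta$. The optimal error on this class is therefore $\delta^{\Theta(k)}$. Updating the Hessian can improve only the constant in the exponent.

(ii) The obstruction in Theorem 6.4 also affects a deterministic quantity. The costs $g_k$ and $g_{k+1}$ give the same answers to the first $k$ probes. By the formula $p(0)=-f_0$ in Lemma 6.3, their optimal initial adjoints differ by $a_kv2^{1+kh}\mathbb P(O_k)\ge\delta^{Ck}$.

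(iii) The constants in the exponents are not optimized, and those of Theorem 4.1 deteriorate quickly with $T$ and $L$. The lower bounds use $U=\mathbb R$. We do not determine the optimal rates for compact control sets, or for methods that use randomness independent of $W$.
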